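# A Short Proof of Fast Low Rank Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Saraf and Shringi recently showed that a minimal decomposition of an order-$d$, width-$n$ tensor of rank at most $k$ can be found from measurements in time $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$. Their algorithm is deterministic over $\mathbb R$ and $\mathbb C$, and randomized over finite fields. We give a short proof of their theorem, with the same running time and over the same fields.

Apart from the hitting sets and polynomial system solvers that the original proof also uses, we need only linear algebra. We use no rank bounds for depth-3 identities, no factoring algorithm and no recursion on the rank. The algorithm writes down a list of polynomial systems in $3k^2$ unknowns, and reads the whole decomposition off one solution of one system.

## 1 Introduction

Let $\mathcal T\in\mathbb F^{n_1\times\cdots\times n_d}$ be a tensor. We call $d$ its *order* and $n=\sum_j n_j$ its *width*. Its *rank* is the least number of terms of the form $a_1\otimes\cdots\otimes a_d$ that add up to $\mathcal T$, and *tensor decomposition* asks for such a shortest sum. Since $\mathcal T$ may have exponentially many entries, an algorithm sees it only through *measurements*, which are contractions of $\mathcal T$ with $d$ vectors of the algorithm's choice.

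Computing the rank is NP-hard already in order three [Hås90]. Polynomial-time algorithms are known when the summands are suitably generic or satisfy a uniqueness criterion (see, for example, [JLV23, Siv26]). We consider the worst case, where the only promise is a bound $k$ on the rank.

Bhargava, Saraf and Volkovich [BSV21] solved this problem in polynomial time for constant $k$. Peleg, Shpilka and Volk [PSV24] gave a randomized fixed-parameter algorithm, and Bhargava and Shringi [BS25] gave a deterministic one with running time $2^{k^{O(1)}}\mathrm{poly}(n,d)$. Saraf and Shringi [SS26] then reached $k^{O(k^2)}\mathrm{poly}(n,d)$. Theirs is the only earlier proof of this bound that we know of.

**Our result (informal):** *The theorem of [SS26] follows by elementary linear algebra from known hitting sets and known solvers for polynomial systems.*

### 1.1 Reconstruction of Arithmetic Circuits

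Like the earlier papers, we work with polynomials. Let $X_1,\dots,X_d$ be disjoint sets of variables, called *parts*, with $|X_j|=n_j$. Identify $\mathcal T$ with the set-multilinear polynomial
$$f=\sum_{i_1,\dots,i_d}\mathcal T_{i_1,\dots,i_d}\,x_{1,i_1}\cdots x_{d,i_d}.$$
Measuring $\mathcal T$ is then the same as evaluating $f$. A decomposition into $k$ terms is a way of writing $f$ as a sum of $k$ *gates*, each a product of one linear form from each part. Such an expression is a *set-multilinear $\Sigma\Pi\Sigma(k)$ circuit*, and $k$ is its *top fan-in*. All circuits below are set-multilinear.

### 1.2 Our Results

We prove the following. As in [SS26], queries may come from an extension field when $\mathbb F_q$ is small. We need this only for $q\le d$.

**Theorem 1.1** ([SS26, Theorem 1.1]). *Let $f\in\mathbb F[X_1,\dots,X_d]$ be an $n$-variate polynomial computed by a $\Sigma\Pi\Sigma(k)$ circuit $C$. Suppose we are given the parts, $k$, and blackbox access to $f$.*

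- *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let the constants of $C$ be rationals of bit complexity at most a given $\tau$. A deterministic algorithm finds, in time $k^{O(k^2)}\mathrm{poly}(n,d,\tau)$, a circuit for $f$ over $\mathbb F$ whose top fan-in is the least possible over $\mathbb F$.*
- *Let $\mathbb F=\mathbb F_q$. A randomized algorithm finds, in time $k^{O(k^2)}\mathrm{poly}(n,d,\log q)$ and with high probability, a circuit for $f$ over $\overline{\mathbb F_q}$ whose top fan-in is the least possible over $\overline{\mathbb F_q}$.*

Equivalently, the rank of $\mathcal T$ and a minimal decomposition can be computed from measurements within these bounds.

The proof in [SS26] treats circuits of low rank, low degree and high degree in turn. It repeatedly solves for a projection of $f$ and compares the answer with a hidden optimal circuit, using rank bounds derived from the splitting theorem of Lovitz and Petrov [LP23]. Linear forms taken from one solution enter later systems and recursive calls, so their bit complexity must also be controlled. In our proof no two circuits are compared, and no solution enters another system.

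Several ingredients are borrowed. The reduction to polynomial systems goes back to [BSV21]. Recovering the rest of each gate from linearly independent partial products is the last step of [SS26, Section 6], and hitting sets are used to test linear independence in [PSV24]. Lemma 3.1(c) is a classical fact about Khatri–Rao products (see [LS01]). Describing the rank-one elements of a subspace by $2\times2$ minors is standard [DL06, JLV23]. Bases of prefixes and suffixes are familiar from the learning of multiplicity automata [BBB+00]. Our contribution is to obtain the bound of [SS26] from Claims 4.2 and 5.2.

**AI disclosure.** The proofs and the text of this paper were produced by an AI system.

## 2 Proof Overview

Fix an optimal circuit for $f$. Call a set $S$ of parts *separating* if the gates are still linearly independent after their factors outside $S$ are deleted.

**Given a small separating set.** Suppose that we know a separating set $S$ with $|S|<k$. The portion of each gate outside $S$ then lies in a known space of dimension at most $k$, spanned by restrictions of $f$. These portions cost $k^2$ unknowns, and quadratic equations force them to be products.

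The linear forms inside $S$ would cost about $k^3$ unknowns, so we eliminate them. In an optimal circuit, the gates stay independent when any one part $X_j$ is deleted. Cramer's rule therefore expresses the forms in $X_j$ through a few values of the remaining factors. Each such value is a *prefix* value, from the parts before $j$, times a *suffix* value, from the parts after $j$. After a normalization, the same $k$ prefixes and $k$ suffixes serve every $j$. Their values in the $k$ gates cost only $2k^2$ unknowns.

**Finding a small separating set.** If $S$ is not separating, we can regroup $f$ into fewer terms, so one of the new terms is not a product. The quadratic equations for being a product span a space of dimension at most $k^2$. Hence some $k^2$ parts, which we can compute, detect every non-product. Adding one of these parts to $S$ increases the dimension spanned by the truncated gates. A search tree of depth less than $k$ therefore contains a separating set.

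## 3 Preliminaries

**Notation:** We may assume $k\ge2$. Let $\mathbb K$ be the output field, namely $\mathbb R$, $\mathbb C$ or $\overline{\mathbb F_q}$. It is infinite, and all spans are taken over it. We make queries over a subfield $\mathbb E$. In characteristic zero, $\mathbb E=\mathbb Q$. Otherwise $\mathbb E=\mathbb F_{q^{2^e}}$, for the least $e\ge0$ with $|\mathbb E|\ge2kn$.[^1] An algorithm is *efficient* if it takes time $k^{O(k^2)}\mathrm{poly}(n,\tau)$, where $\tau=\log q$ over $\mathbb F_q$. Note that $d\le n$.

[^1]: If $q>d$ and $e\ge1$, such queries can be simulated over $\mathbb F_q$. A value $f(a+\theta b)$ over a quadratic extension is obtained by interpolating $z\mapsto f(a+zb)$ at $d+1$ points. So one query over $\mathbb E$ costs $(d+1)^e\le q^{2^{e-1}}<2kn$ queries over $\mathbb F_q$.

For $S\subseteq[d]$, let $\bar S=[d]\setminus S$ and $X_S=\bigcup_{j\in S}X_j$. For a point $a$ or a set of points $H$, we write $a_S$ and $H_S$ for the projections to these variables. A set of points *hits* a space of polynomials if no nonzero member of the space vanishes on the whole set. The entrywise product of vectors is written $\odot$.

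A polynomial $g$ that is set-multilinear in the parts of $X_Y$ is a *product* if it equals $\prod_{j\in Y}\ell_j(X_j)$ for some linear forms $\ell_j$, possibly zero. It *splits at* $j$ if some nonzero linear form in $X_j$ divides it. By unique factorization, $g$ is a product exactly when it splits at every $j\in Y$. For a gate $T=\prod_j\ell_j$, put $T^S=\prod_{j\in S}\ell_j$.

### 3.1 Optimal Circuits

Assume $f\neq0$. For the analysis, fix a circuit of least top fan-in over $\mathbb K$:
$$f=\sum_{i=1}^{k'}T_i,\qquad T_i=\prod_{j=1}^d\ell_{ij}(X_j).$$
Define
$$\rho(S)=\dim\mathrm{span}(T_1^S,\dots,T_{k'}^S),\qquad V_S=\mathrm{span}\{f(X_S,b_{\bar S}):b\in\mathbb K^n\},$$
and write $V_j$ for $V_{\{j\}}$. The set $S$ is *separating* if $\rho(S)=k'$.

**Lemma 3.1.** *Let $S\subsetneq[d]$. Let $(T_h^S)_{h\in I}$ be a basis of $\mathrm{span}(T_1^S,\dots,T_{k'}^S)$, and write*
$$T_i^S=\sum_{h\in I}\lambda_{ih}T_h^S,\qquad R_h=\sum_{i=1}^{k'}\lambda_{ih}T_i^{\bar S}.$$
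*Then every $R_h$ lies in $V_{\bar S}$. Moreover:*

*(a) If $S$ is separating, then $T_i^{\bar S}\in V_{\bar S}$ for all $i$.*

*(b) If $S$ is not separating, then some $R_h$ is not a product.*

*(c) For every $j$, the set $[d]\setminus\{j\}$ is separating, and $\ell_{ij}\in V_j$ for all $i$.*

*Proof.* Regrouping the gates gives $f=\sum_{h\in I}T_h^SR_h$. The $T_h^S$ are independent, so the vectors $(T_h^S(a))_{h\in I}$ span $\mathbb K^I$ as $a$ varies. Thus each $R_h$ is a linear combination of restrictions $f(a,X_{\bar S})$.

In (a), we have $I=[k']$ and $R_i=T_i^{\bar S}$. In (b), if every $R_h$ were a product, then $f$ would have a circuit with $|I|<k'$ gates. In (c), every $R_h$ is a linear form in $X_j$ and hence a product, so the claim follows from (b) and (a). $\square$

### 3.2 Solving Polynomial Systems

**Theorem 3.2** ([BPR06, Chapter 13], [Roj99]). *Consider a polynomial system over $\mathbb E$ with $N$ unknowns, degree at most $\delta\ge2$, and total bit length $B$. In time $\delta^{O(N)}\mathrm{poly}(B)$ one can find a solution in $\mathbb K^N$ or report that there is none. The solution lies in an explicitly given extension of $\mathbb E$ of degree $\delta^{O(N)}$. Over $\mathbb R$ and $\mathbb C$ the algorithm is deterministic. Over $\overline{\mathbb F_q}$ it is randomized, never returns a false solution, and wrongly reports that there is none with probability at most $1/2$.*

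These are the solvers used in [SS26], and the passage from the references to this form is standard. Over $\mathbb R$ one sums the squares of the equations, and over $\mathbb C$ one first separates real and imaginary parts. The output is a real univariate representation, in which arithmetic and zero tests take polynomial time.

The algorithm of [Roj99] finds all isolated roots of a square system. If the solution set has dimension $e$, take $N-e$ random combinations of the equations and $e$ random affine equations, over a large enough extension. With high probability, one of their isolated roots solves the original system. One tries every $e$ and tests the roots.

### 3.3 Polynomial Identity Testing

**Theorem 3.3** ([GG20, Theorem 3]). *In deterministic time $k^{O(\log k)}\mathrm{poly}(n)$ one can construct a set $H\subset\mathbb Q^n$ such that every nonzero polynomial with a $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb Q$ is nonzero at some point of $H$.*

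Guo and Gurjar prove a stronger bound, for any-order read-once oblivious branching programs of width $k$. The substitution $x_{j,e}\mapsto y_j^e$ turns our circuits into such programs and preserves nonzeroness.

Let $W_S$ be the span of the polynomials $G^S$, where $G$ runs over the gates of the promised circuit $C$. Then $V_S\subseteq W_S$ and $\dim W_S\le k$.

**Corollary 3.4.** *One can efficiently construct $H\subset\mathbb E^n$ such that $H_S$ hits $W_S$ for every $S\subseteq[d]$. The construction is deterministic over $\mathbb Q$, and succeeds with high probability over finite fields.*

*Proof.* Choose a basis of $W_S$ among the $G^S$. We need its evaluation vectors on $H_S$ to be independent.

Over $\mathbb Q$, take $H$ from Theorem 3.3. A nontrivial rational combination of the basis, multiplied by one variable from each part outside $S$, is nonzero and has a $\Sigma\Pi\Sigma(k)$ circuit. So the evaluation vectors are independent over $\mathbb Q$, and hence over $\mathbb K$.

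Over a finite field, evaluate the basis at $\dim W_S$ indeterminate points. The determinant is a nonzero polynomial of degree at most $kd\le|\mathbb E|/2$. By the Schwartz–Zippel lemma, $k$ random points hit $W_S$ with probability at least $1/2$. Thus $k(d+t)$ random points work for all $2^d$ sets $S$, except with probability $2^{-t}$. $\square$

We fix such a set $H$ from now on.

### 3.4 Restrictions and Products

**Lemma 3.5.** *Let $S,S'$ be disjoint and let $g\in W_{S\cup S'}$. The matrix $(g(a_S,b_{S'}))_{a,b\in\mathbb K^n}$ has the same rank as its $H\times H$ submatrix.*

*Proof.* A linear combination of columns is a member of $W_S$, so it is zero if it vanishes on $H$. Deleting the rows outside $H$ therefore preserves the rank. The remaining rows are members of $W_{S'}$, so the columns outside $H$ can be deleted for the same reason. $\square$

**Corollary 3.6.** *Given $S$, one can efficiently find a basis of $V_S$ consisting of restrictions $f(X_S,b_{\bar S})$ with $b\in H$, and a set $D_S\subseteq H_S$ of at most $k$ points that hits $V_S$.*

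*Proof.* For $g=f$ and $S'=\bar S$, the matrix of Lemma 3.5 has column space $V_S$. Take the columns and the rows of a largest nonsingular submatrix of its $H\times H$ part. $\square$

For nonempty $Y\subseteq[d]$, let $f_1,\dots,f_m$ be this basis of $V_Y$, so that $m\le k$. For $c\in\mathbb K^m$, put $g_c=\sum_e c_ef_e$.

**Lemma 3.7.** *Given $Y$, one can efficiently find a set $\mathcal Q_Y$ of at most $k^2$ quadratic forms over $\mathbb E$, and a set $J_Y\subseteq Y$ of size at most $k^2$, such that the following are equivalent for $c\in\mathbb K^m$:*

1. *$g_c$ is a product;*
2. *$g_c$ splits at every $j\in J_Y$;*
3. *$Q(c)=0$ for every $Q\in\mathcal Q_Y$.*

*Proof.* The polynomial $g_c$ splits at $j$ exactly when the matrix $(g_c(a_j,b_{Y\setminus\{j\}}))_{a,b}$ has rank at most one. By Lemma 3.5, this means that all $2\times2$ minors of its $H\times H$ part vanish. These minors are quadratic forms in $c$, and we can compute them by querying $f$.

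Collect the minors for all $j\in Y$, and let $\mathcal Q_Y$ be a maximal independent subset. It has at most $m^2$ members. For each member, put into $J_Y$ one index $j$ that produced it. Then (1) implies (2), and (2) implies (3). If (3) holds, all the minors vanish at $c$. So $g_c$ splits at every $j\in Y$, which is (1). $\square$

## 4 Reconstructing Circuits from a Separating Set

**Lemma 4.1.** *There is an efficient algorithm that takes $r\in[k]$ and $S\subsetneq[d]$ with $|S|<k$, and either fails or outputs a circuit for $f$ over $\mathbb K$ with at most $r$ gates. If $S$ is separating and $r=k'$, it succeeds (with high probability, over finite fields).*

*Proof.* Renumber the parts so that $S=[s]$, and put $Y=\bar S$. We treat $X_1,\dots,X_s,X_Y$ as $s+1$ *blocks*. They have spaces $V_1,\dots,V_s,V_Y$, which are hit by the sets $D_1,\dots,D_s,D_Y$ of Corollary 3.6. We will use the following fact twice.

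> $(*)$ Let $p$ be a nonzero polynomial in some of the blocks. Suppose that fixing all but one of these blocks always leaves a member of the remaining block's space. Then $p$ is nonzero somewhere on the product of the corresponding sets $D$.

To see this, start at any point where $p\neq0$. Move the blocks into their sets $D$ one at a time, keeping the value nonzero.

**Prefixes and suffixes:** A *prefix* is an element of $D_1\times\cdots\times D_{j-1}$, and a *suffix* is an element of $D_{j+1}\times\cdots\times D_s\times D_Y$, for some $j\in[s]$. There are at most $k^k$ of each. A pair $(u,v)$ of a prefix and a suffix *avoids* $j$ if neither assigns $X_j$. In that case $u$ lies to the left of $j$ and $v$ lies to its right.

A *pattern* consists of lists $P_1,\dots,P_s$, where $P_j$ has $r$ pairs that avoid $j$. We require that all the lists together involve at most $r$ distinct prefixes and at most $r$ distinct suffixes. The number of patterns is at most $(k^k)^{2r}(r^2)^{rs}\le k^{4k^2}$.

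The algorithm tries every pattern together with each of $kn$ fixed values $t\in\mathbb E$ (over $\mathbb Q$, the integers $1,\dots,kn$). Put $\beta_e=(1,t,\dots,t^{n_e-1})$ for $e\in[s]$. For $(u,v)$ avoiding $j$, substitute $u$ and $v$ into $f$, and set every remaining block $X_e$ with $e\ne j$ to $\beta_e$. The result is a linear form $L_{u,j,v}\in V_j$, whose coefficients we find with $n_j$ queries.

**The system:** For each prefix $u$ and each suffix $v$ in the pattern, introduce vectors $z_u$ and $z_v$ of $r$ unknowns. Also introduce vectors $c_1,\dots,c_r$ of $m=\dim V_Y$ unknowns each.

Let $M_j$ be the $r\times r$ matrix with rows $z_u\odot z_v$, for $(u,v)\in P_j$. Using its adjugate, define
$$(\tilde\ell_{1j},\dots,\tilde\ell_{rj})^{\mathsf T}=\mathrm{adj}(M_j)\cdot(L_{u,j,v})_{(u,v)\in P_j}.\tag{1}$$
These are linear forms in $X_j$ whose coefficients are polynomials of degree at most $2(r-1)$ in the unknowns. The equations are
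$$Q(c_i)=0\qquad\text{for } i\in[r],\ Q\in\mathcal Q_Y,\tag{2}$$
$$f(a)=\sum_{i=1}^r g_{c_i}(a_Y)\prod_{j=1}^s\tilde\ell_{ij}(a_j)\qquad\text{for } a\in D_1\times\cdots\times D_s\times D_Y.\tag{3}$$
There are at most $3k^2$ unknowns and at most $k^3+k^k$ equations, each of degree at most $2k^2$. We solve each system by Theorem 3.2, repeating the solver over finite fields to make its error small. If no solution is found, the algorithm fails.

**Every solution gives a circuit:** At a solution, $\tilde\ell_{ij}\in V_j$ and $g_{c_i}\in V_Y$. So (3) and $(*)$, applied to the difference of the two sides, give the polynomial identity
$$f=\sum_{i=1}^r g_{c_i}\prod_{j=1}^s\tilde\ell_{ij}.$$
By (2) and Lemma 3.7, each $g=g_{c_i}$ is a product. If $g=0$, drop the term. Otherwise choose $a\in D_Y$ with $g(a)\neq0$. Then
$$g=g(a)\prod_{j\in Y}\frac{g(X_j,a_{Y\setminus\{j\}})}{g(a)},\tag{4}$$
and these factors can be computed from $c_i$ and queries to $f$. We output the resulting circuit.

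**Some system has a solution:** Suppose that $S$ is separating and $r=k'$. The product of all $\ell_{ij}(\beta_j)$, for $i\in[r]$ and $j\in[s]$, is a nonzero polynomial in $t$ of degree less than $kn$. Take one of our values $t$ that is not a root. By moving scalars into $T_i^Y$, we may assume that $\ell_{ij}(\beta_j)=1$ for all $i$ and all $j\in[s]$.

For a prefix or suffix $u$, let $w(u)\in\mathbb K^r$ be the vector whose $i$-th entry is the product, evaluated at $u$, of the factors of $T_i$ in the blocks that $u$ assigns. The empty prefix has the all-ones vector. By the normalization, whenever $(u,v)$ avoids $j$,
$$L_{u,j,v}=\sum_{i=1}^r w(u)_i\,w(v)_i\,\ell_{ij}.\tag{5}$$

**Claim 4.2.** *There is a pattern such that, for every $j\in[s]$, the vectors $w(u)\odot w(v)$ with $(u,v)\in P_j$ form a basis of $\mathbb K^r$.*

*Proof of the claim.* Go through the prefixes in order of increasing length. Keep a prefix if its vector is not in the span of the vectors of the prefixes already kept. At most $r$ prefixes are kept, and every $w(u)$ is a combination of vectors of kept prefixes no longer than $u$. Do the same, separately, for the suffixes.

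Fix $j\in[s]$. The polynomials $T_i/\ell_{ij}$ are independent by Lemma 3.1(c). By Lemma 3.1(a) and (c), their factors in each block lie in that block's space. So by $(*)$, they remain independent as functions on
$$(D_1\times\cdots\times D_{j-1})\times(D_{j+1}\times\cdots\times D_s\times D_Y).$$
Their vector of values at a point $(u,v)$ of this set is $w(u)\odot w(v)$, so these vectors span $\mathbb K^r$.

Expand $w(u)$ and $w(v)$ in terms of kept prefixes and suffixes that are no longer than $u$ and $v$. These still avoid $j$. Since $\odot$ is bilinear, the vectors of the kept pairs that avoid $j$ also span $\mathbb K^r$. Let $P_j$ consist of $r$ such pairs that give a basis. $\square$

Take this pattern, and set $z_u=w(u)$ and $z_v=w(v)$. Every $M_j$ is then invertible, and (1) and (5) give $\tilde\ell_{ij}=\det(M_j)\,\ell_{ij}$. By Lemma 3.1(a), we can choose $c_i$ with
$$g_{c_i}=T_i^Y\Big/\prod_{j=1}^s\det(M_j).$$
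This polynomial is a product, so (2) holds. The $i$-th summand in (3) equals $T_i(a)$, so (3) holds too.

**Running time:** There are at most $kn\cdot k^{4k^2}$ systems. Expanding the determinants and products in a system produces $k^{O(k^2)}$ terms. The coefficient of each term is, up to sign, a product of at most $k$ values of $f$, at points whose coordinates come from $H$ and the $\beta_e$. Since $C$ computes $f$, these values have bit length polynomial in $k$, $n$, $\tau$ and the bit length of the points. Hence the systems can be written down efficiently.

Theorem 3.2 solves each system efficiently, since $(2k^2)^{O(k^2)}=k^{O(k^2)}$. Finally, (1) and (4) express the output coefficients as rational functions of degree $O(k)$ in the solution, and these can be evaluated efficiently. $\square$

## 5 Finding a Separating Set

**Lemma 5.1.** *One can efficiently list at most $k^{2k}$ proper subsets of $[d]$, each of size less than $k$, at least one of which is separating.*

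*Proof.* List every set of size less than $\min(k,d)$ that can be reached from $\emptyset$ by steps of the form $S\mapsto S\cup\{j\}$ with $j\in J_{\bar S}$. Each step has at most $k^2$ choices, which Lemma 3.7 computes. This gives the stated size and running time.

**Claim 5.2.** *If $S\subsetneq[d]$ is not separating, then $\rho(S\cup\{j\})>\rho(S)$ for some $j\in J_{\bar S}$.*

*Proof of the claim.* We use the notation of Lemma 3.1. Some $R_e\in V_{\bar S}$ is not a product, so by Lemma 3.7 it does not split at some $j\in J_{\bar S}$. In particular, $\ell_{ej}$ does not divide $R_e=\sum_i\lambda_{ie}T_i^{\bar S}$. Hence there is an $i$ such that $\lambda_{ie}\ne0$ and $\ell_{ij}$ is not a multiple of $\ell_{ej}$.

The $\rho(S)$ polynomials $T_h^S\ell_{hj}$, for $h\in I$, are independent. It suffices to show that $T_i^S\ell_{ij}$ lies outside their span. If it were equal to $\sum_h\mu_hT_h^S\ell_{hj}$, we would have
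$$\sum_{h\in I}T_h^S\,(\lambda_{ih}\ell_{ij}-\mu_h\ell_{hj})=0.$$
The $T_h^S$ are independent and do not involve $X_j$, so every bracket would vanish. For $h=e$, this contradicts the choice of $i$. $\square$

Start from $\emptyset$, where $\rho=1$, and apply the claim until the set is separating. This takes at most $k'-1$ steps, since $\rho\le k'$. By Lemma 3.1(c), it also takes at most $d-1$ steps. The resulting set is therefore on the list. $\square$

## 6 Proof of Theorem 1.1

*Proof of Theorem 1.1.* Construct $H$ by Corollary 3.4. If $f$ vanishes on $H$, then $f=0$ and we output the empty circuit. Otherwise, compute the list of Lemma 5.1. For $r=1,\dots,k$ in turn, run the algorithm of Lemma 4.1 on every set in the list, and output the first circuit found.

Every circuit returned computes $f$, so none is returned while $r<k'$. When $r=k'$, the run on a separating set succeeds. Thus the output has the least possible top fan-in over $\mathbb K$.

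We make at most $k^{2k+1}$ calls to an efficient algorithm, so the total time is $k^{O(k^2)}\mathrm{poly}(n,\tau)$. Over $\mathbb R$ and $\mathbb C$, every step is deterministic. Over $\mathbb F_q$, an error can occur only if $H$ fails or if the solver misses the solvable system exhibited in Section 4. With polynomial overhead, both events have probability at most $2^{-n-10}$. $\square$
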